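# Block length and hidden layer size in neural network variable selection: limits of the subsampling test under bounded weights

Claude

*Autonomous unpublished manuscript*

## Abstract

La Rocca and Perna proved that subsampling calibrates a derivative-based test of input relevance when the hidden layer size $r$ is fixed. We study how far this extends to growing $r$. The setting is global least squares fitting of tanh networks with bounded hidden weights and $\ell_1$-bounded output weights. There are $d\ge2$ exogenous mixing inputs, with density bounded above and below on a cube, and one of them is tested. Errors are Gaussian, and the regression function uses at most half of the output weight bound.

For every sequence of regularly identified null networks, a block length threshold that guarantees the nominal level must be at least $\exp(cr^{1/(d-1)})$. For explicit networks, $\exp(Cr^{1/(d-1)})$ is enough. Moreover, let $d\ge3$ and let $r$ exceed a constant multiple of $(\log T)^d$, where $T$ is the sample size. Then every block length $b=o(T)$ rejects a true null with probability tending to one, along an infinite set of sample sizes that does not depend on $b$. For $d\ge4$ this includes data-driven block lengths.

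*Keywords:* Artificial neural networks; Block length; Dependent data; Lower bounds; Subsampling

## 1. Introduction

The relevance of an input to a fitted neural network is often measured by the sum of squared partial derivatives with respect to that input. White and Racine (2001) based a test on this measure for independent data. La Rocca and Perna (2005) extended it to mixing data and calibrated it by subsampling. Their consistency theorem concerns an identified network with a fixed number $r$ of hidden units, and it asks of the block length only that $b\to\infty$ and $b/T\to0$. They left open how $b$ should be chosen and how it is related to $r$. The second question matters because the approximation properties of networks require $r$ to grow.

This paper has two aims. Both are pursued for least squares tanh networks with bounded weights, exogenous inputs and Gaussian errors.

The first is to find the block length needed for a given width. We show that its logarithm is at least of order $r^{1/(d-1)}$ for every regular null network, as defined in Section 2. We also construct networks that attain this order.

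The second is to show that, for wider networks, tuning the block length cannot restore consistency. With at least three inputs and a width of order $(\log T)^d$, the upper limit of the null rejection probability is one for every sequence $b=o(T)$. With at least four inputs the same holds for every data-driven rule with $b=o_P(T)$.

Section 2 gives the model. Section 3 describes the test and related work. Section 4 studies the null distribution of the statistic. Sections 5 and 6 contain the two main results, and Section 7 discusses their scope. Proofs are collected in the appendix.

## 2. The regression model and the class of networks

Let $Y_t=g(X_t)+\epsilon_t$, $t=1,\dots,T$, with $X_t\in\mathcal X=[-1,1]^d$ and $d\ge2$. The hypothesis to be tested is $Dg=0$, where $D=\partial/\partial x_d$.

**Assumption A (Data generating process).**

(i) $\{X_t\}$ is strictly stationary and strongly mixing, with $\sum_k k\,\alpha_X(k)<\infty$. Its marginal law $P$ has a density on $\mathcal X$ lying between two positive constants.

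(ii) The $\epsilon_t$ are independent standard normal variables, independent of $\{X_t\}$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. For $w=(a_0,a)\in\mathbb R^{d+1}$ put $\phi_w(x)=\tanh(a_0+a'x)$. The networks are

$$f(x,\theta)=c_0+\sum_{k=1}^r c_k\phi_{w_k}(x),\qquad w_k=(a_{k0},a_k).$$

**Assumption B (Parameter set and estimator).** For fixed $\bar a,\bar c>0$,

$$\Theta_r=\Big\{\theta:\ \max_{k,j}|a_{kj}|\le\bar a,\ \ \sum_{k=0}^r|c_k|\le\bar c\Big\}.$$

The estimator $\hat f_n$ based on $n$ observations is a measurable global least squares solution in $\mathcal F_r=\{f(\cdot,\theta):\theta\in\Theta_r\}$. The same $r$ is used on the blocks and on the full sample, and ties are resolved by the same rule on all blocks.

The restriction on the output weights is that of Barron (1993). Both kinds of restriction appear in the sieve of Horel and Giesecke (2020).

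Let $\mathcal K$ be the closed convex hull in $C(\mathcal X)$ of the functions $\pm\bar c$ and $\pm\bar c\phi_w$, $w\in[-\bar a,\bar a]^{d+1}$. Define $\mathcal G$ in the same way, with $\bar c/2$ in place of $\bar c$ and using only weights with $a_d=0$. Every $g\in\mathcal G$ satisfies the null hypothesis. We call $f(\cdot,\theta^*)\in\mathcal F_r$ a *null network* if all $a^*_{kd}=0$ and $\sum_{k\ge0}|c_k^*|\le\bar c/2$. Null networks belong to $\mathcal G$.

A network is unchanged by permuting its units or by replacing $(c_k,w_k)$ with $-(c_k,w_k)$. Let $[\theta^*]$ be the finite orbit of $\theta^*$ under these symmetries.

**Definition.** For $0<\kappa\le1$, the network $f(\cdot,\theta^*)$ is *$\kappa$-regular* if $\Theta_r$ contains the Euclidean ball of radius $\kappa$ around $\theta^*$ and

$$\|f(\cdot,\theta)-f(\cdot,\theta^*)\|\ge\kappa\,\mathrm{dist}(\theta,[\theta^*])\qquad\text{for all }\theta\in\Theta_r. \tag{1}$$

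It is *regular* if it is $\kappa$-regular for some $\kappa$.

Letting $\theta\to\theta^*$ in (1) gives

$$\|v'\nabla_\theta f(\cdot,\theta^*)\|\ge\kappa|v|\qquad\text{for all }v. \tag{2}$$

By compactness, regularity means that $\theta^*$ is interior, is identified up to symmetries, and has a nonsingular information matrix. These are the usual conditions of the fixed-width theory. They hold for irreducible networks with interior parameters (Sussmann, 1992; Fukumizu, 1996).

Throughout, $c$ and $C$ are positive constants that may change from line to line, while $K$ and $n_0$ are sufficiently large constants. They depend only on $d,\bar a,\bar c$, the law of $\{X_t\}$ and the nominal level $\alpha\in(0,1)$. They never depend on $r$, $g$ or the sample sizes.

## 3. The relevance test and earlier results

The statistic computed from $n$ consecutive observations is

$$S_n=\sum_{t=1}^n\{D\hat f_n(X_t)\}^2 .$$

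Let $S_{b,t}$ be its value on the block of length $b$ starting at $t$, and put

$$\hat G_{T,b}(x)=\frac1{T-b+1}\sum_{t=1}^{T-b+1}I(S_{b,t}\le x),\qquad \hat q_{T,b}=\inf\{x:\hat G_{T,b}(x)\ge1-\alpha\}.$$

The test of La Rocca and Perna (2005) rejects when $S_T>\hat q_{T,b}$. We denote its rejection probability by $R(T,b)$.

The general theory of subsampling (Politis et al., 1999) gives consistency when the statistic has a limit law. Andrews and Guggenberger (2010) showed that size can be distorted along drifting parameter sequences, because blocks and the full sample then follow different laws. The same principle operates in Section 5, with the width as the drifting quantity.

For fixed width and bounded weights, Rynkiewicz (2013) derived the limit law of the reduction in squared error when some units are redundant. Horel and Giesecke (2020) considered the derivative statistic with growing width, calibrating it by a limit distribution. Wu and Politis (2024) used subsampling for estimation and inference with deep networks. To our knowledge, no earlier work bounds from below the block length that the relevance test needs in terms of the width.

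Our upper bound requires a quantitative form of identifiability. Stability of the weights of tanh networks is studied by Grohs and Trödler (2026) and Bioli et al. (2026). Condition numbers for prescribed hidden weights are studied by Bi and Deng (2026). Here we need the global inequality (1) with the right dependence on $r$. Its proof combines two known ideas: identifying units through the poles of tanh (Fefferman, 1994; Vlačić and Bölcskei, 2021), and the matrix pencil form of Prony's method (Hua and Sarkar, 1990).

## 4. The null distribution of the statistic

Assumptions A and B are in force from now on. We first quantify the fixed-width limit theorem.

**Proposition 1.** *Let $g$ be a $\kappa$-regular null network with $r\ge2$ units. There are weights $\lambda_k^*\in[c,C]$ such that $S_\infty=\sum_{k=1}^r\lambda_k^*Z_k^2$, with $Z_k$ independent standard normal, satisfies*

$$\sup_x|\Pr(S_n\le x)-\Pr(S_\infty\le x)|\le \frac C{\log n}\qquad\text{for } n\ge(r/\kappa)^K .$$

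**Proof.** Given in Appendix A.2.

Thus $S_n$ is of order $r$ in very long samples. The next result supplies networks for which $\kappa$ can be bounded. For $l\ge1$, consider the grid

$$\Lambda_l=\big\{\bar a\,\big((0.8,0,\dots,0)'+i/(10l)\big):\ i\in\{0,\dots,l-1\}^d\big\}.$$

**Proposition 2.** *Let $a_1^*,\dots,a_r^*$ be distinct points of $\Lambda_l$. Then the network*

$$\frac{\bar c}{2r}\sum_{k=1}^r\tanh(a_k^{*\prime}x)$$

*is $e^{-Cl}$-regular.*

**Proof.** Given in Appendix A.3.

Taking $l=\lceil r^{1/(d-1)}\rceil$ and points whose last coordinate is zero gives null networks with $\kappa\ge\exp(-Cr^{1/(d-1)})$. We call them *grid null networks*.

In shorter samples the behaviour is different. At sample size $n$, networks can be replaced by polynomials of degree $O(\log n)$. The dimension of the polynomial space used in the appendix is a nondecreasing sequence $\nu_n\asymp(\log n)^d$.

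**Proposition 3.** *For every $g\in\mathcal G$ there are numbers $\mu_n$, $n\ge n_0$, not depending on $r$, such that*

$$c(\log n)^{(d+3)/2}\le\mu_n\le C(\log n)^{(d+4)/2} \tag{3}$$

*and, for all $r>\nu_n$ and $y\ge0$,*

$$\Pr\big(|\sqrt{S_n}-\mu_n|\ge y\big)\le2\exp\{-cy^2/(\log n)^4\}+Cn^{-5/4}. \tag{4}$$

*If $g=0$, then also $\mu_n\le C(\log n)^{(d+3)/2}$.*

**Proposition 4.** *Let $g\in\mathcal G$, $n\ge n_0$ and $r\ge K(\log n)^{d-1}$. With probability at least $1-C/\log n$,*

$$c\min\Big\{\frac{r^2}{(\log n)^{d-1}},\ (\log n)^{d+3}\Big\}\le S_n\le C(\log n)^{d+4}.$$

**Proofs.** Given in Appendices A.4 and A.5.

## 5. The block length required by a given hidden layer size

**Theorem 5.** *Let $r\to\infty$, possibly along a subsequence, and let $g_r$ be $\kappa_r$-regular null networks with $r$ units. Let $T=T_r\ge(r/\kappa_r)^K$ and $1\le b=b_r\le T$.*

*(a) If $\log b\le r^{1/(d+4)}/K$, then $R(T,b)\to1$.*

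*(b) If $Kr^{1/(d+3)}\le\log b\le r^{1/(d-1)}/K$, then $R(T,b)\to0$.*

*(c) If $b\ge(r/\kappa_r)^K$ and $b/T\to0$, then $R(T,b)\to\alpha$.*

Call a threshold $\{\underline b_r\}$ *sufficient* for $\{g_r\}$ if $R(T_r,b_r)\to\alpha$ whenever $b_r\ge\underline b_r$ and $b_r/T_r\to0$. A sufficient threshold is what must replace the condition $b\to\infty$ when the width grows.

**Corollary 6.** *For every sequence of regular null networks with $r$ units, every sufficient threshold satisfies*

$$\underline b_r\ge\exp\big(cr^{1/(d-1)}\big)\qquad\text{for all large }r.$$

*For grid null networks, $\underline b_r=\exp(Cr^{1/(d-1)})$ is sufficient.*

**Proofs.** Given in Appendix A.6.

The lower bound holds for each sequence of regular null networks, so it involves neither redundant units nor misspecification. With two inputs, the threshold is exponential in the number of hidden units.

The failure also occurs for ordinary block lengths. For grid null networks, take $T=\lceil\exp(Cr^{1/(d-1)})\rceil$ with $C$ large. Then part (b) applies to $b=\lfloor T^\gamma\rfloor$ for every sufficiently small fixed $\gamma>0$.

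## 6. Hidden layer sizes for which no block length is consistent

In Theorem 5 the full sample is long enough to reach the fixed-width limit. One might hope that the test works when neither the blocks nor the full sample reach it. The following result excludes this for sufficiently wide networks.

**Theorem 7.** *For every $g\in\mathcal G$ there is a set of integers $\mathcal T(g)$ with the following properties.*

*(a) For every $U\ge K$, the set meets the interval $[\exp\{(\log U)^{3/4}\},U]$.*

*(b) For all $T\in\mathcal T(g)$, all $r\ge K(\log T)^d$ and all $1\le b\le T$,*

$$1-R(T,b)\le C\exp\big\{-c(\log T)^{d-3}\log^2(T/b)\big\}+\frac C{\log T}. \tag{5}$$

**Corollary 8.** *Fix $g\in\mathcal G$ and let $r_T\ge K(\log T)^d$. The rejection probability tends to one along $\mathcal T(g)$ in each of the following cases.*

*(a) The block length is deterministic, and either $d\ge3$ and $b_T/T\to0$, or $d=2$ and $\log(T/b_T)/\sqrt{\log T}\to\infty$.*

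*(b) The block length $\hat b_T$ depends on the data, and either $d\ge4$ and $\hat b_T/T\to0$ in probability, or $d=3$ and $\hat b_T\le T^\gamma$ for a fixed $\gamma<1$.*

*If $g=0$, $d\ge2$ and $\hat b_T\le T^{1/K}$, the rejection probability tends to one along all integers $T$.*

**Proofs.** Given in Appendix A.7.

The reason is that $\sqrt{S_n}$ grows at least like $(\log n)^{(d+3)/2}$, while its fluctuations are at most of order $(\log n)^2$. At suitable sample sizes, the growth between $b$ and $T$ exceeds the fluctuations.

The constants are uniform in $g$, so Theorem 7 also applies to a regular null network with exactly $r$ units. Taking $\log U=(r/K)^{1/d}$ gives a sample size, tending to infinity with $r$, at which (5) holds for every block length.

## 7. Concluding remarks

In the model considered here, the fixed-width consistency theorem extends to grid null networks of width $c(\log b)^{d-1}$. Corollary 6 shows that no sequence of regular null networks allows a larger order for all $T\gg b$. At width $K(\log T)^d$ and $d\ge3$, consistency fails even if $b=o(T)$ is tuned to $T$ and to $g$.

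We do not know whether a block length tuned to $T$ can work when $(\log T)^{d-1}\ll r\ll(\log T)^d$. Apart from the last statement of Corollary 8, the failure in Section 6 is proved along a set of sample sizes and not for all large $T$.

The results are asymptotic and concern this particular test. They do not cover recursive estimators, lagged responses among the inputs, or weight bounds that grow with $r$.

## Appendix A. Proofs

### A.1. Preliminaries

We use three standard facts. First, under Assumption A(i), every bounded measurable $u$ satisfies (Yokoyama, 1980)

$$\mathbb E\Big|\sum_{t=1}^n\{u(X_t)-\mathbb Eu(X_t)\}\Big|^4\le Cn^2\|u\|_\infty^4. \tag{6}$$

Second, if $W$ is a standard Gaussian vector and $F$ is $\ell$-Lipschitz, then (Boucheron et al., 2013, Theorems 5.6 and 3.20)

$$\Pr(|F(W)-\mathbb EF(W)|\ge y)\le2e^{-y^2/(2\ell^2)},\qquad \mathrm{Var}\,F(W)\le\mathbb E|\nabla F(W)|^2\le\ell^2. \tag{7}$$

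Third, with $\tau_j=\mathrm i\pi(j+1/2)$, the partial fraction expansion of tanh gives

$$\frac{\tanh^{(k)}(y)}{k!}=-\sum_{j\in\mathbb Z}(\tau_j-y)^{-k-1},\qquad k\ge1. \tag{8}$$

In particular, for odd $k$ the $k$th Taylor coefficient $t_k$ of tanh at zero satisfies $|t_k|\ge(2/\pi)^{k+1}$.

Let $\mathcal P_m$, $m\ge1$, be the space of polynomials of degree at most $m$ in each variable, with the inner product of $L^2(P)$. Let $|p|_1$ be the sum of the absolute values of the coefficients of $p$.

**Lemma A.1.**

*(a) There is a continuous linear map $L_m:C(\mathcal X)\to\mathcal P_m$, preserving the property of not depending on $x_d$, such that*

$$\|f-L_mf\|_\infty+\|D(f-L_mf)\|_\infty\le Ce^{-cm}\qquad\text{for }f\in\mathcal K.$$

*(b) For $p\in\mathcal P_m$, we have $\|p\|_\infty\le Cm^d\|p\|$, $|p|_1\le C^m\|p\|$ and $\|Dp\|\le Cm^2\|p\|$.*

*(c) Let $\lambda_j$ be the eigenvalues of the form $\|Dp\|^2$ on $\mathcal P_m$. Exactly $(m+1)^{d-1}$ of them vanish, the others are at least $c$, and*

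$$cm^{d+3}\le\sum_j\lambda_j\le Cm^{d+3},\qquad\sum_{\lambda_j>0}\lambda_j^{-1}\le Cm^{d-1}.$$

**Proof.** The $\phi_w$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $\mathcal X$. Their tensor Chebyshev coefficients therefore decay geometrically, uniformly in $w$. This bound passes to $\mathcal K$, and truncating the Chebyshev series gives (a).

By the density bounds and the Courant–Fischer theorem, it suffices to prove (b) and (c) for uniform $P$. The normalized Legendre polynomial of degree $k$ has supremum $\sqrt{2k+1}$ and coefficient sum at most $C^k$. Its derivative has squared norm $k(k+1)(2k+1)/2$. Expanding in these polynomials and applying the Cauchy–Schwarz inequality gives (b), where for the last bound we expand in $x_d$ only. It also gives

$$\sum_j\lambda_j=(m+1)^{d-1}\sum_{k\le m}k(k+1)(2k+1)/2 .$$

Finally, $\|Dp\|^2\ge\int(1-x_d^2)(Dp)^2dP$. The latter form has eigenvalues $k(k+1)$, $0\le k\le m$, each of multiplicity $(m+1)^{d-1}$. The two forms have the same kernel, and the rest of (c) follows. □

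For sample size $n\ge n_0$, put $N=\log n$ and $m=\lceil K_0N\rceil$. Here $K_0\ge1$ is fixed so that the error in Lemma A.1(a) is at most $n^{-4}$. Write $L=L_m$ and $\nu=\nu_n=(m+1)^d$. Define an operator $\Gamma$ on $\mathcal P_m$ and a vector $\xi\in\mathcal P_m$ by

$$\langle\Gamma p,\tilde p\rangle=\frac1n\sum_tp(X_t)\tilde p(X_t),\qquad\langle\xi,p\rangle=\frac1{\sqrt n}\sum_t\epsilon_tp(X_t).$$

Given the inputs, $\xi$ is centred Gaussian with covariance $\Gamma$. Set $W=\Gamma^{-1/2}\xi$ when $\Gamma$ is invertible, and let $W$ be an auxiliary standard Gaussian vector otherwise. Then $W$ is standard Gaussian on $\mathcal P_m$. Let

$$\mathcal E_n=\Big\{\|\Gamma-I\|\le n^{-1/8},\ \ \|W\|\le2\sqrt\nu,\ \ \sum_t|\epsilon_t|\le2n\Big\}.$$

Applying (6) and Lemma A.1(b) to the entries of $\Gamma$ gives $\mathbb E\|\Gamma-I\|^4\le CN^Cn^{-2}$. Together with (7), this yields

$$\Pr(\mathcal E_n^c)\le Cn^{-5/4}. \tag{9}$$

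For $g\in\mathcal G$ define

$$Q(h)=2\langle W,h\rangle-\|h\|^2,\qquad\mathcal C_{n,r}=\sqrt n\,L(\mathcal F_r-g),\qquad\hat h=\sqrt n\,L(\hat f_n-g).$$

**Lemma A.2.** *If $0\in\mathcal C_{n,r}$, then on $\mathcal E_n$*

$$\|\hat h\|\le C\sqrt\nu,\qquad Q(\hat h)\ge\max_{\mathcal C_{n,r}}Q-n^{-1/9},\qquad\big|\sqrt{S_n}-\|D\hat h\|\big|\le n^{-1/9}.$$

**Proof.** On $\mathcal E_n$, uniformly in $f\in\mathcal K$ and with $h=\sqrt nL(f-g)$,

$$\sum_t\epsilon_t^2-\sum_t\{Y_t-f(X_t)\}^2=2\langle\xi,h\rangle-\langle\Gamma h,h\rangle+O(n^{-3}).$$

Comparing $\hat h$ with $0$ gives the first bound. A maximizer of $Q$ over $\mathcal C_{n,r}$ has $Q\ge0$, so its norm is at most $2\|W\|$. On a ball of radius $C\sqrt\nu$, the displayed expression differs from $Q(h)$ by $O(\nu n^{-1/8})$. This gives the second bound.

Since $Dg=0$, we have $\sqrt{S_n}=\langle\Gamma D\hat h,D\hat h\rangle^{1/2}+O(n^{-7/2})$. The third bound follows from $\|D\hat h\|\le Cm^2\sqrt\nu$. □

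The last lemma is a form of the classical propagation of smallness for analytic functions.

**Lemma A.3.** *Let $F$ be holomorphic near the closed polydisc of radius $\rho$ about $0\in\mathbb C^k$, and bounded by $M$ on that polydisc. Let $\varepsilon$ be its $L^2$ norm on $[-\rho,\rho]^k$. For every integer $j\ge0$, its Taylor coefficients satisfy*

$$|F_\beta|\le C^{|\beta|+1}(C^j\varepsilon+e^{-j}M),\qquad C=C(k,\rho).$$

**Proof.** Put $G(u)=F(\delta\rho u)$ with $\delta\le1/2$, so that $|G_\beta|\le M\delta^{|\beta|}$. The Taylor polynomial $p$ of $G$ of total degree $j$ satisfies $|G-p|\le2^k(2\delta)^jM$ on $[-1,1]^k$. As in Lemma A.1(b), $|p|_1\le C_k^{j+1}\|p\|_{L^2([-1,1]^k)}$, where $C_k\ge1$ depends only on $k$.

Choose $\delta=1/(2eC_k)$. Then $|G_\beta|\le C(C_k^j\varepsilon+e^{-j}M)$ for $|\beta|\le j$, while $|G_\beta|\le e^{-j}M$ for $|\beta|>j$. Finally, $F_\beta=(\delta\rho)^{-|\beta|}G_\beta$. □

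### A.2. Proof of Proposition 1

Write $\tilde O(y)$ for a quantity of norm at most $C(rN/\kappa)^Cy$. If $K$ is large and $n\ge(r/\kappa)^K$, then $n\ge n_0$, and each term $\tilde O(n^{-1/2})$ below is at most $n^{-1/4}<\kappa^2/2$.

Let $\Psi=\nabla_\theta f(\cdot,\theta^*)$, $\Sigma=\int\Psi\Psi'dP$ and $M=\int(D\Psi)(D\Psi)'dP$. Let $\Sigma_n$ and $M_n$ be the empirical versions, and put $\zeta=n^{-1/2}\sum_t\epsilon_t\Psi(X_t)$. By (2), $\Sigma\succeq\kappa^2I$.

By (6), (9) and Chebyshev's inequality, with probability at least $1-C/N$ the event $\mathcal E_n$ occurs and

$$\Sigma_n-\Sigma,\ M_n-M=\tilde O(n^{-1/2}),\qquad\zeta,\ \ n^{-1/2}\sum_t\epsilon_t\nabla_\theta^2f(X_t,\theta^*)=\tilde O(1).$$

We work on this event. Lemma A.2 gives $\|\hat f_n-g\|\le C\sqrt{\nu/n}$. By (1), after applying a symmetry, $v=\hat\theta_n-\theta^*=\tilde O(n^{-1/2})$. Hence $\hat\theta_n$ is interior and solves the normal equations.

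All partial derivatives of $f$ up to order three are bounded by $C$. Expanding the normal equations therefore gives

$$0=\zeta-\sqrt n\,\Sigma_nv+\tilde O(n^{-1/2}).$$

The vector $Z=\Sigma_n^{-1/2}\zeta$, extended as $W$ was when $\Sigma_n$ is singular, is standard Gaussian. We obtain $\sqrt n\,v=\Sigma^{-1/2}Z+\tilde O(n^{-1/2})$. Since $D\hat f_n=v'D\Psi+\tilde O(n^{-1})$ uniformly on $\mathcal X$,

$$S_n=Z'\Sigma^{-1/2}M\Sigma^{-1/2}Z+\tilde O(n^{-1/2}).$$

The eigenvalues of this matrix are those of $\|Dh\|^2$ relative to $\|h\|^2$ on the span of the components of $\Psi$. As all $a^*_{kd}=0$, this span is $V_0+x_dV_1$, where $V_0$ and $V_1$ consist of functions not depending on $x_d$. By (2), $\dim V_1=r$.

For uniform $P$, the nonzero eigenvalues equal $3$ and there are $r$ of them. For general $P$ there are therefore $r$ nonzero eigenvalues, all in $[c,C]$. Since $r\ge2$, the quadratic form has a density bounded by $C$. The remainder thus changes its distribution function by at most $Cn^{-1/4}$. □

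### A.3. Proof of Proposition 2

Let $\theta^*$ be the stated parameter, and note that $r\le l^d\le e^{Cl}$. The distance from $\theta^*$ to the boundary of $\Theta_r$ is at least $c/\sqrt r$. Fix $\theta\in\Theta_r$, let $\delta$ be its distance from $[\theta^*]$ in the maximum norm, and let $\varepsilon=\|f(\cdot,\theta)-f(\cdot,\theta^*)\|$. It suffices to prove $\delta\le e^{Cl}\varepsilon$.

Let $J\ge l$ be an integer, to be chosen at the end. No constant below depends on $J$. For $1\le k\le r$ and $j\in\mathbb Z$, define nodes $z_{kj}\in\mathbb C^d$ and masses $\omega_{kj}$ by

$$s_{kj}=\frac{\tau_0}{\tau_j-a_{k0}},\qquad z_{kj}=\frac{s_{kj}a_k}{\bar a},\qquad\omega_{kj}=c_ks_{kj}\big(z_{kj}^{(1)}\big)^J,$$

where superscripts in parentheses denote coordinates. Note that $|s_{kj}|\le1/|2j+1|$.

For a polynomial $p$, put $\mathcal M_\theta(p)=\sum_{k,j}\omega_{kj}p(z_{kj})$. Let $\mathcal A_\theta(p)$ be the part of this sum with $j\in\{0,-1\}$. A sign change of a unit interchanges the terms $j$ and $-1-j$, so both functionals are invariant under the symmetries. By (8), with $\beta=\sigma+(J,0,\dots,0)$,

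$$\mathcal M_\theta(z^\sigma)=-\tau_0^{|\beta|+1}\bar a^{-|\beta|}\,\frac{\partial_x^\beta f(0,\theta)}{|\beta|!}. \tag{10}$$

Define

$$\eta=\max\big\{|\mathcal A_\theta(z^\sigma)-\mathcal A_{\theta^*}(z^\sigma)|:\ \sigma\in\{0,\dots,4l\}^d\big\}.$$

For these $\sigma$ we have $J\le|\beta|\le CJ$.

*Step 1: an upper bound for $\eta$.* We claim that

$$\eta\le e^{CJ}\varepsilon+e^{Cl}J3^{-J}\delta. \tag{11}$$

We may assume $|\theta-\theta^*|_\infty=\delta$. The difference of the two networks is then bounded by $Cr\delta$ on a fixed complex polydisc about $0$. Apply Lemma A.3 with its free integer equal to a large constant multiple of $J$. By (10),

$$|\mathcal M_\theta(z^\sigma)-\mathcal M_{\theta^*}(z^\sigma)|\le e^{CJ}\varepsilon+3^{-J}r\delta .$$

The term $(k,j)$ of $\mathcal M_\theta(z^\sigma)$ equals $c_ks_{kj}^{|\beta|+1}(a_k/\bar a)^\beta$. Its gradient on the convex set $\Theta_r$ is at most $CJ|2j+1|^{-J-1}$. Hence the terms with $j\notin\{0,-1\}$ contribute at most $CrJ3^{-J}\delta$ to the difference. This proves (11).

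*Step 2: a lower bound for $\eta$.* We claim that

$$\delta\le e^{Cl}2^J\eta+\varepsilon. \tag{12}$$

Since $\delta\le C$, we may assume $\eta\le e^{-K_1l}2^{-J}$ for a large constant $K_1$.

List the nodes and masses of $\mathcal A_{\theta^*}$ as $(z_i,\omega_i)$, and those of $\mathcal A_\theta$ as $(\tilde z_i,\tilde\omega_i)$, $1\le i\le2r$. The $z_i$ are the points $\pm a_k^*/\bar a$, and $|\omega_i|\ge e^{-Cl}0.8^J$. The $\tilde z_i$ lie in the unit polydisc, and $|\tilde\omega_i|\le\bar c$.

The $z_i$ belong to a product grid with at most $2l$ points on each axis, spaced at least $1/(10l)$ apart. Tensor Lagrange interpolation gives polynomials $\ell_i$, of degree less than $2l$ in each variable, with $\ell_i(z_k)=I(i=k)$. They satisfy $|\ell_i|_1\le e^{Cl}$. Indeed, on an axis with $u+1$ points, each Lagrange denominator has modulus at least $u!/(20l)^u\ge e^{-20l}$.

Let $V$ be the square matrix $(\ell_i(\tilde z_k))_{i,k}$, and put $\Omega=\mathrm{diag}(\omega_i)$ and $\tilde\Omega=\mathrm{diag}(\tilde\omega_i)$. Let $Z_j$ and $\tilde Z_j$ be the diagonal matrices of the $j$th coordinates of the two lists of nodes. Evaluating both functionals at $\ell_i\ell_k$ and $z^{(j)}\ell_i\ell_k$ gives

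$$V\tilde\Omega V^{\mathsf T}=\Omega+E_0,\qquad V\tilde Z_j\tilde\Omega V^{\mathsf T}=Z_j\Omega+E_j,\qquad\max_{0\le j\le d}\|E_j\|\le e^{Cl}\eta .$$

For large $K_1$ we have $\|E_0\|\le\min_i|\omega_i|/2$. Hence $V$ and $\tilde\Omega$ are invertible, and both

$$V^{-1}=\tilde\Omega V^{\mathsf T}(\Omega+E_0)^{-1}\quad\text{and}\quad(\tilde\Omega V^{\mathsf T})^{-1}=(\Omega+E_0)^{-1}V$$

have norm at most $e^{Cl}0.8^{-J}$. The identity $(V\tilde Z_j-Z_jV)\tilde\Omega V^{\mathsf T}=E_j-Z_jE_0$ now gives

$$|V_{ik}|\,|\tilde z_k^{(j)}-z_i^{(j)}|\le e^{Cl}0.8^{-J}\eta\qquad\text{for all }i,k,j.$$

By the bound on $V^{-1}$, each row of $V$ has an entry of modulus at least $e^{-Cl}0.8^J$. So each $z_i$ is within

$$\Delta=e^{Cl}0.8^{-2J}\eta\le e^{(C-K_1)l}$$

of some $\tilde z_k$.

After a sign change of the corresponding unit, such a nearby node has the form $z=\tau_0a/\{\bar a(\tau_0-a_0)\}$. Then

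$$\frac1{z^{(1)}}=\frac{\bar a}{a^{(1)}}\Big(1+\frac{2\mathrm ia_0}\pi\Big),\qquad a=\frac{a^{(1)}z}{z^{(1)}}.$$

These formulas recover $(a_0,a)$ as a Lipschitz function of $z$ near $\Lambda_l/\bar a$. Thus each $w_k^*$ is within $C\Delta$ of a hidden weight vector of $\theta$, up to sign.

The vectors $\pm w_k^*$ are $c/l$-separated, so for large $K_1$ this matching is one-to-one. After applying a symmetry, all corresponding hidden weights and all corresponding nodes differ by at most $C\Delta$.

Evaluating the two functionals at $\ell_i$ now gives $|\tilde\omega_i-\omega_i|\le e^{Cl}\Delta$. The factor multiplying $c_k$ in a mass is $CJ$-Lipschitz in $w_k$, and has modulus at least $0.8^J$ at $w_k^*$. Therefore

$$|c_k-c_k^*|\le0.8^{-J}(e^{Cl}+CJ)\Delta\le e^{Cl}2^J\eta,\qquad k\ge1,$$

because $0.8^{-3}<2$. Finally, $|c_0|$ is at most $\varepsilon$ plus $Cr$ times the largest difference among the other parameters. This proves (12).

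Combining (11) and (12) gives $\delta\le e^{CJ}\varepsilon+e^{Cl}J(2/3)^J\delta$. Taking $J$ to be a large constant multiple of $l$ makes the last coefficient at most $1/2$. Hence $\delta\le e^{Cl}\varepsilon$. □

### A.4. Proof of Proposition 3

The set $\mathcal C_n=\sqrt nL(\mathcal K-g)$ is compact and convex and contains $0$. Let $\Pi$ be the metric projection onto it, and define

$$h=\Pi(W),\qquad\mu_n=\mathbb E\|Dh\|.$$

*Concentration.* By Carathéodory's theorem, each point of $L\mathcal K$ is a convex combination of $\nu+1$ points of the form $\pm\bar c$ or $\pm\bar cL\phi_w$. Hence $\mathcal C_{n,r}=\mathcal C_n$ for $r>\nu$.

By convexity, $Q(h)-Q(\hat h)\ge\|\hat h-h\|^2$. Lemmas A.1(b) and A.2 then give $|\sqrt{S_n}-\|Dh\||\le1$ on $\mathcal E_n$. Since $\Pi$ is 1-Lipschitz, $\|Dh\|$ is a $CN^2$-Lipschitz function of $W$. Inequality (4) for $y\ge2$ follows from (7) and (9). For $y<2$ it is trivial when $c$ is small.

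*Upper bounds.* Since $\|h\|\le\|W\|$, we have $\mu_n\le Cm^2\sqrt\nu\le CN^{(d+4)/2}$. If $g=0$, then $\Pi$ is odd and $\mathbb Eh=0$. Applying the variance bound in (7) to each coordinate of $Dh$ then gives

$$\mathbb E\|Dh\|^2\le\mathbb E\|D\circ\nabla\Pi(W)\|_{\rm HS}^2\le\sum_j\lambda_j\le CN^{d+3}.$$

*Lower bound.* We first show that the residual $u=W-h$ is almost orthogonal to polynomials of low degree. Put $Z=1+\|W\|^2$.

For all $v\in\mathcal C_n$ we have $\langle u,v\rangle\le\langle u,h\rangle\le\|W\|^2$. Since $g\pm(\bar c/2)\phi_w\in\mathcal K$, we may take $v=\pm\sqrt n(\bar c/2)L\phi_w$. Thus $F(w)=\langle u,\phi_w\rangle$ satisfies

$$|F(w)|\le Cn^{-1/2}Z\qquad\text{on }[-\bar a,\bar a]^{d+1}.$$

Also, $F$ extends holomorphically to a fixed polydisc about $0$, where it is bounded by $CZ$. Lemma A.3, with $j$ the integer part of a small multiple of $N$, gives $|F_\beta|\le C^{|\beta|+1}n^{-3\gamma}Z$ for some constant $\gamma>0$.

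Given a monomial $x^\sigma$, choose $\beta=(\beta_0,\sigma)$ with $\beta_0\in\{0,1\}$ and $|\beta|$ odd. Then

$$F_\beta=t_{|\beta|}\frac{|\beta|!}{\beta!}\langle u,x^\sigma\rangle .$$

Hence $|\langle u,x^\sigma\rangle|\le C^{|\sigma|+1}n^{-3\gamma}Z$. By Lemma A.1(b), for $l=\lfloor cN\rfloor\le m$ with $c$ small,

$$|\langle u,p\rangle|\le n^{-2\gamma}Z\|p\|\qquad\text{for all }p\in\mathcal P_l. \tag{13}$$

Let $\{e_j\}$ be an orthonormal basis of $\mathcal P_l$, and put $W_j=\langle W,e_j\rangle$ and $v_j=\mathbb E(W_jh)$. For any unit vector $e$, (7) gives $\langle v_j,e\rangle=\mathrm{Cov}(W_j,\langle h,e\rangle)\le1$. Hence $\|v_j\|\le1$. By (13),

$$\langle v_j,e_j\rangle=1-\mathbb E(W_j\langle u,e_j\rangle)\ge1-n^{-\gamma}.$$

It follows that $\|v_j-e_j\|^2\le2n^{-\gamma}$. The $W_j$ are orthonormal random variables, so Bessel's inequality and Lemma A.1 give

$$\mathbb E\|Dh\|^2\ge\sum_j\|Dv_j\|^2\ge\frac12\sum_j\|De_j\|^2-C\nu m^4n^{-\gamma}\ge cN^{d+3}.$$

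Finally, $\mathrm{Var}\|Dh\|\le CN^4$ by (7), and $d+3>4$. Hence $\mu_n^2\ge cN^{d+3}$. □

### A.5. Proof of Proposition 4

Apply Carathéodory's theorem in the space of polynomials not depending on $x_d$. It gives a null network $g_0$ with $Lg_0=Lg$ and at most $(m+1)^{d-1}+1\le r/2$ units. Thus $0\in\mathcal C_{n,r}$, and the upper bound follows from Lemmas A.1(b) and A.2 and (9). If $r>\nu$, the lower bound follows from (3) and (4) with $y=\mu_n/2$.

Suppose $r\le\nu$. Choose $l=\lfloor cN\rfloor$ so that the constant $e^{-Cl}$ of Proposition 2 is at least $n^{-1/4}$. Let $s=\min(\lfloor r/2\rfloor,l^d)$, so that $s\ge cr$. Take $s$ distinct units $\phi_{w_k}$ with zero biases and weights in $\Lambda_l$. By Proposition 2, (2) and Lemma A.1(a),

$$\Big\|\sum_{k\le s}v_kL\phi_{w_k}\Big\|\ge\tfrac12n^{-1/4}|v|\qquad\text{for all }v\in\mathbb R^s.$$

Write the orthogonal projection of $W$ on this $s$-dimensional span as $h_0=\sqrt n\sum_kv_kL\phi_{w_k}$. On $\mathcal E_n$ we have $\sum_k|v_k|\le C\nu n^{-1/4}\le\bar c/2$. So $g_0+\sum_kv_k\phi_{w_k}\in\mathcal F_r$, and $h_0\in\mathcal C_{n,r}$. Lemma A.2 gives $Q(\hat h)\ge\|h_0\|^2-1$.

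Now take coordinates $W_j$ in an orthonormal eigenbasis for Lemma A.1(c). By the Cauchy–Schwarz inequality,

$$Q(\hat h)\le\sum_{\lambda_j=0}W_j^2+2\|D\hat h\|\Big(\sum_{\lambda_j>0}W_j^2/\lambda_j\Big)^{1/2}.$$

Both sums have mean and variance at most $CN^{d-1}$, and $\|h_0\|^2$ has the $\chi_s^2$ law. By Chebyshev's inequality, with probability at least $1-C/N$,

$$cr\le CN^{d-1}+CN^{(d-1)/2}\|D\hat h\|.$$

For large $K$ the first term on the right can be absorbed. Lemma A.2 then gives $S_n\ge cr^2/N^{d-1}$. □

### A.6. Proofs of Theorem 5 and Corollary 6

By stationarity, $\mathbb E\hat G_{T,b}(x)=\Pr(S_b\le x)$. Markov's inequality therefore gives

$$\Pr(\hat q_{T,b}>x)\le\frac{\Pr(S_b>x)}\alpha,\qquad\Pr(\hat q_{T,b}\le x)\le\frac{\Pr(S_b\le x)}{1-\alpha}. \tag{14}$$

Since $|Df|\le\bar a\bar c$ on $\mathcal F_r$, we also have

$$\hat q_{T,b}\le(\bar a\bar c)^2b. \tag{15}$$

By Proposition 1, $cr\le S_T\le Cr$ with probability tending to one. These constants, and those of Proposition 4, remain valid when $K$ is increased.

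(a) If $b\le\sqrt r$, then (15) gives $\hat q_{T,b}=o(r)$. If $b>\sqrt r$, Proposition 4 and (14) give $\hat q_{T,b}\le Cr/K$ with probability tending to one. For large $K$, the test rejects with probability tending to one in both cases.

(b) Here $b\to\infty$, and both $r/(\log b)^{d-1}$ and $(\log b)^{d+3}/r$ are at least $K$. Proposition 4 and (14) give $\hat q_{T,b}\ge cKr$ with probability tending to one. For large $K$, this exceeds $S_T$ with probability tending to one.

(c) Fix a small $\varepsilon>0$, and let $x_\pm$ be the $1-\alpha\pm\varepsilon$ quantiles of $S_\infty$. By Assumption A(ii), the mixing coefficients of $(X_t,Y_t)$ are at most those of $X_t$. Hence, uniformly in $x$,

$$\mathrm{Var}\,\hat G_{T,b}(x)\le\frac{C\{b+\sum_k\alpha_X(k)\}}{T-b+1}\to0 .$$

Proposition 1 for $S_b$ now shows that $\Pr(x_-\le\hat q_{T,b}\le x_+)\to1$. Applying it to $S_T$ gives $\limsup|R(T,b)-\alpha|\le\varepsilon$. This proves the theorem.

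For the corollary, put $b_r^0=\lfloor\exp(r^{1/(d-1)}/K)\rfloor$ and suppose that $\underline b_r\le b_r^0$ infinitely often. Take $b_r=\max(\lceil\underline b_r\rceil,b_r^0)$ and $T_r\ge\max\{rb_r,(r/\kappa_r)^K\}$. By part (b), $R(T_r,b_r)\to0$ along a subsequence, so the threshold is not sufficient. The statement on grid null networks follows from part (c) and Proposition 2. □

### A.7. Proofs of Theorem 7 and Corollary 8

Put $p=(d+3)/2$. By (3), there is a constant $\gamma_0>0$ with $\mu_n\ge2\gamma_0(\log n)^p$. Define

$$\psi_n=\mu_n-\gamma_0(\log n)^p,\qquad\mathcal T(g)=\Big\{T\ge n_1:\ \psi_T=\max_{n_0\le n\le T}\psi_n\Big\},$$

where $n_1\ge e^{n_0}$ is a large constant. If $T$ maximizes $\psi_n$ over $n_0\le n\le U$, then

$$C(\log T)^{(d+4)/2}\ge\psi_T\ge\gamma_0(\log\lfloor U\rfloor)^p .$$

Since $(d+3)/(d+4)>3/4$, part (a) of the theorem follows for large $K$.

Now let $T\in\mathcal T(g)$ and $N=\log T$. For large $K$ we have $r>\nu_T$, so (4) applies to every sample size between $n_0$ and $T$.

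If $b\le N$, then (15) gives $\hat q_{T,b}<\mu_T^2/4$. Inequality (4) with $y=\mu_T/2$ yields $1-R(T,b)\le C/N$.

If $N<b\le T$, then $\psi_T\ge\psi_b$, and therefore

$$\mu_T-\mu_b\ge\gamma_0\{N^p-(\log b)^p\}\ge\gamma_0N^{p-1}\log(T/b). \tag{16}$$

Take $\sqrt x=(\mu_T+\mu_b)/2$. By (14), (4) and (16),

$$1-R(T,b)\le\Pr(S_T\le x)+\frac{\Pr(S_b>x)}\alpha\le Ce^{-cN^{d-3}\log^2(T/b)}+Cb^{-5/4}.$$

This proves (5), and part (a) of the corollary follows at once.

For part (b), let $1<H\le T$, and put $y=\frac12\gamma_0N^{p-1}\log H$ and $\sqrt x=\mu_T-y$. Then $\sqrt x\ge\mu_T/2$, so $\hat q_{T,b}\le x$ for $b\le N$. For $N<b\le T/H$, (16) gives $\sqrt x\ge\mu_b+y$. A union bound with (14) and (4) yields

$$\Pr\Big(S_T\le\max_{b\le T/H}\hat q_{T,b}\Big)\le CTe^{-cN^{d-3}\log^2H}+CN^{-1/4}.$$

The right side tends to zero if $d\ge4$ and $H$ is a large constant, or if $d=3$ and $H=T^{1-\gamma}$. In both cases $\hat b_T\le T/H$ with probability tending to one, which proves part (b).

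Finally, let $g=0$ and let $T$ be any large integer. By Proposition 3, for large $K$ we have $\mu_b\le\mu_T/2$ whenever $n_0\le b\le T^{1/K}$. The same union bound with $y=\mu_T/4$ gives

$$\Pr\Big(S_T\le\max_{b\le T^{1/K}}\hat q_{T,b}\Big)\le CT^{1/K}e^{-cN^{d-1}}+CN^{-1/4}.$$

This tends to zero for $d\ge2$ when $K$ is large. □
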